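# An Averaging Proof of Endemic Stability for the Discrete-time Bivirus SIS Model with One Virus above Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the discrete-time networked competitive bivirus susceptible-infected-susceptible (SIS) model, with strongly connected layers and the step-size bound of Gracy, Liu, Başar and Uribe. Suppose that exactly one virus is above its epidemic threshold. We give a short proof that the endemic equilibrium of this virus exists, is stable, and attracts every state in which this virus is present. After division by the endemic equilibrium, each update is a weighted average, and stability, persistence and convergence all follow from this fact. Beyond elementary analysis, the proof uses only the Perron–Frobenius theorem. We also show that the theorem of the same authors excluding periodic orbits is false.

## I. Introduction

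The networked SIS model has a threshold: at or below it the infection disappears, and above it the infection settles at an endemic level [2]. For two competing viruses in discrete time [3], one expects that if only one virus is above threshold, then it reaches the level it would have reached alone. This is the global stability theorem of Gracy, Liu, Başar and Uribe [1, Theorem 3], which we take as the main result of that paper. Its other headline claim, [1, Theorem 1], is disproved in Section VI.

The proof of [1, Theorem 3] is brief, but it rests on four other results:

- strong monotonicity of the model;
- existence of the endemic equilibrium [3];
- extinction of a virus that is not above threshold [3];
- a convergence theorem for strongly order-preserving maps [4].

The last of these gives convergence to some fixed point, so the disease-free equilibrium (DFE) still has to be excluded as a limit.

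Cui et al. [5, Theorem 11] obtained the corresponding result for a multi-virus model with shared resources. For a single virus, Prasse and Van Mieghem [6] treated initial states below the equilibrium. Liu, Cui, Li and Buss [7] treated all nonzero initial states, using an auxiliary comparison system, a linear Lyapunov function and LaSalle's principle.

Our contributions, under the assumptions of [1] recalled in Section II, are as follows.

i) We prove the global stability theorem from the model equations, with the exact domain of attraction; see Theorem 1. The proof needs no theory of monotone systems, no invariance principle and no prior single-virus theorem.

ii) When both viruses are above threshold, the same averaging identity shows in a few lines that strictly ordered endemic levels rule out a coexistence equilibrium, which is [1, Theorem 6]; see Proposition 1.

iii) We show that some networks have both an interior fixed point and a nonconstant periodic orbit; see Proposition 2.

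Several ingredients are known. Without the second virus, our averaging identity is a rescaling of the error equation [7, eq. (11)], used there to exclude overshoot. Its continuous-time form appears in the proof of [8, Theorem 4]. Weighted maximum norms of the error have been used in continuous time [9], and the iteration in Lemma 2 is standard [10]. The simplification comes from reading the error equation as an average in which the competitor only shifts one of the averaged values. That reading supplies the lower bound on the infection as well as the contraction.

### Paper Outline

Section II sets up the model. Sections III and IV prove the main theorem, and nothing later is needed for it. Sections V and VI treat coexistence and periodic orbits. Section VII gives an example, and Section VIII concludes.

### Notations and Preliminaries

Let $[n]=\{1,\dots,n\}$. For vectors, $a\ge b$ (resp. $a\gg b$) means that $a_i\ge b_i$ (resp. $a_i>b_i$) for every $i$. The spectral radius is denoted by $\rho$. A superscript $+$ denotes the value of a quantity one time step later.

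We use the Perron–Frobenius theorem in this form [11, Theorem 8.4.4]: if $M$ is a nonnegative irreducible matrix, then $Mv=\rho(M)v$ for some $v\gg\mathbf 0$. We call $v$ a Perron vector.

## II. Problem Formulation

### A. Model

Virus $\ell\in\{1,2\}$ has infection matrix $B^\ell$ and healing matrix $D^\ell=\operatorname{diag}(\delta_i^\ell)$, and $h$ is the sampling period. To lighten the notation, put
$$B=hB^1,\qquad C=hB^2,\qquad \delta_i=h\delta_i^1,\qquad \gamma_i=h\delta_i^2 .$$
Let $x_i$ and $y_i$ be the fractions of node $i\in[n]$ infected with virus 1 and virus 2, and let $s_i=1-x_i-y_i$. The model of [1] is
$$
x_i^+=(1-\delta_i)x_i+s_i(Bx)_i,\qquad
y_i^+=(1-\gamma_i)y_i+s_i(Cy)_i. \tag{1}
$$
Its state space is $\mathcal D=\{(x,y): x\ge\mathbf 0,\ y\ge\mathbf 0,\ x+y\le\mathbf 1\}$. We write $M^\ell=I-hD^\ell+hB^\ell$ and $\rho_\ell=\rho(M^\ell)$. Virus $\ell$ is *above threshold* if $\rho_\ell>1$.

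### B. Assumptions

The following regroup Assumptions 1, 2 and 4–6 of [1].

**Assumption 1.** The initial state lies in $\mathcal D$.

**Assumption 2.** We have $n>1$, $h>0$ and $\delta_i,\gamma_i>0$ for all $i$. The matrices $B$ and $C$ are nonnegative and irreducible.

**Assumption 3.** For all $i$, $\max\{\delta_i,\gamma_i\}+\sum_j(B_{ij}+C_{ij})\le 1$.

### C. Technical preliminaries

Since $B$ has no zero row, Assumption 3 gives $\delta_i,\gamma_i<1$. Hence $M^1$ and $M^2$ are nonnegative and irreducible. On $\mathcal D$ we have
$$
x_i^+\ge(1-\delta_i)x_i,\qquad y_i^+\ge(1-\gamma_i)y_i, \tag{2}
$$
and
$$s_i^+=s_i\big(1-(Bx)_i-(Cy)_i\big)+\delta_ix_i+\gamma_iy_i\ge0 .$$
Thus orbits stay in $\mathcal D$, and a positive entry of $x$ stays positive.

### D. Problem Statements

We ask three questions about system (1).

i) If $\rho_1>1\ge\rho_2$, is the endemic equilibrium of virus 1 stable, and which states does it attract?

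ii) Can there be a coexistence equilibrium if one endemic level exceeds the other at every node?

iii) Does an interior fixed point rule out periodic orbits?

## III. Analysis of a Virus at or below Threshold

One inequality covers both $\rho_2<1$ and $\rho_2=1$.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\rho_2\le1$. Scale a Perron vector $q$ of $M^2$ so that $q\ge\mathbf 1$. Put $t=\max_i y_i/q_i$ and $\kappa=\min_i\min\{\gamma_i,1-\gamma_i\}>0$. Then*
$$t^+\le t-\kappa t^2 .$$
*In particular, $t(k)$ is nonincreasing and tends to $0$.*

*Proof:* Let $u_i=y_i/q_i$, so that $0\le u_i\le t\le1$ and $s_i\le1-u_i$. From $M^2q\le q$ we get $(Cy)_i\le t(Cq)_i\le t\gamma_iq_i$. Hence (1) gives $u_i^+\le(1-\gamma_i)u_i+\gamma_it(1-u_i)$, and therefore
$$
t-u_i^+\ \ge\ (1-\gamma_i)(t-u_i)+\gamma_itu_i\ \ge\ \kappa t(t-u_i)+\kappa tu_i\ =\ \kappa t^2 .
$$
So $t(k)$ decreases to a limit $t_\infty\ge0$ with $\kappa t_\infty^2\le0$. $\square$

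**Remark 1.** If $\rho_1,\rho_2\le1$, Lemma 1 applies to both viruses, so the DFE is stable and attracts all of $\mathcal D$. If $\rho_1,\rho_2<1$, the bounds $\mathbf 0\le x^+\le M^1x$ and $\mathbf 0\le y^+\le M^2y$ give the exponential stability asserted in [1, Theorem 2].

## IV. Analysis of the Single-Virus Endemic Equilibrium

We first construct the equilibrium.

**Lemma 2.** *Let Assumptions 2–3 hold, and let $\rho_1>1$. There is a vector $\bar x$ with $\mathbf 0\ll\bar x\ll\mathbf 1$ such that*
$$
(1-\bar x_i)(B\bar x)_i=\delta_i\bar x_i\qquad\text{for all } i. \tag{3}
$$
*That is, $(\bar x,\mathbf 0)$ is an equilibrium of (1).*

*Proof:* Define $T:\mathbb R^n_+\to[0,1)^n$ by $T_i(x)=(Bx)_i/(\delta_i+(Bx)_i)$. This map is continuous and nondecreasing, and its fixed points solve (3). A Perron vector $p$ of $M^1$ satisfies $(Bp)_i>\delta_ip_i$. After scaling $p$ down, we have $(1-p_i)(Bp)_i\ge\delta_ip_i$ for all $i$, which says that $T(p)\ge p$. Hence the iterates $T^k(p)$ increase to a fixed point $\bar x\ge p$. $\square$

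We now measure $x$ in units of $\bar x$. Set
$$
r_i=\frac{x_i}{\bar x_i},\qquad b_i=(Bx)_i,\qquad
P_{ij}=\frac{(1-\bar x_i)B_{ij}\bar x_j}{\delta_i\bar x_i}.
$$
The matrix $P$ is nonnegative and irreducible, and by (3) its rows sum to one. The first equation of (1) can be written as
$$x_i^+=(1-\delta_i-b_i)x_i+(1-\bar x_i)b_i+(\bar x_i-y_i)b_i .$$
Dividing by $\bar x_i$ gives
$$
\boxed{\,r_i^+=(1-\delta_i-b_i)\,r_i+\delta_i\,(Pr)_i+b_i\Big(1-\frac{y_i}{\bar x_i}\Big).\,} \tag{4}
$$
The three weights sum to one, and on $\mathcal D$ they are nonnegative by Assumption 3. So $r_i^+$ is an average of the current ratios, with total weight $1-b_i$, and of the number $1-y_i/\bar x_i$, with weight $b_i$. No condition on $\rho_2$ has been used so far in this section.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\rho_1>1\ge\rho_2$. Then the equilibrium $(\bar x,\mathbf 0)$ of (1) is asymptotically stable, and its domain of attraction in $\mathcal D$ is exactly $\{(x,y)\in\mathcal D:x\ne\mathbf 0\}$. All other orbits in $\mathcal D$ converge to the DFE.*

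*Proof:* With $t$ and $q$ as in Lemma 1, put
$$e=\max_i|r_i-1|,\qquad \eta=t\max_i (q_i/\bar x_i).$$
Then $0\le y_i/\bar x_i\le\eta$, and $\eta(k)$ decreases to $0$. In particular $y(k)\to\mathbf 0$. This settles the case $x(0)=\mathbf 0$, in which $x(k)=\mathbf 0$ for all $k$.

*Stability.* Subtracting $1$ from both sides of (4) gives
$$
|r_i^+-1|\le(1-b_i)\,e+b_i\,\eta. \tag{5}
$$
Hence $\max\{e,\eta\}$ never increases. This quantity is a weighted maximum norm of $(x-\bar x,y)$, so $(\bar x,\mathbf 0)$ is stable.

*Persistence.* Let $x(0)\ne\mathbf 0$, and consider times late enough that $\eta\le\frac12$. By (2), the set $\{i:r_i>0\}$ is nonempty and never shrinks. By (4), $r_i^+\ge\delta_i(Pr)_i$. Since $P$ is irreducible, the set therefore grows at every step until it equals $[n]$. Identity (4) also gives
$$\min_i r_i^+\ge\min\{\min_i r_i,\ \tfrac12\}.$$
So there is an $m>0$ such that $r(k)\ge m\mathbf 1$ for all large $k$.

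*Convergence.* For those $k$ we have $1\ge b_i\ge c$, where $c=m\min_j(B\bar x)_j>0$. Thus (5) yields
$$e^+\le(1-c)\,e+\eta .$$
Since $e$ is bounded and $\eta\to0$, we get $\limsup e\le(1-c)\limsup e$. Hence $e(k)\to0$, that is, $x(k)\to\bar x$. $\square$

In particular, under these hypotheses the DFE and $(\bar x,\mathbf 0)$ are the only equilibria in $\mathcal D$.

**Remark 2 (The domain of attraction).** In [1, Theorem 3] the domain is written as $\mathcal D\setminus\mathbf 0$. This must be read as $x(0)\ne\mathbf 0$, as in [5, Theorem 11], because an orbit starting at $(\mathbf 0,y)$ never acquires virus 1. Theorem 1 thus has the hypotheses of [1, Theorem 3] and the largest domain for which its conclusion can hold.

## V. Nonexistence of a Coexistence Equilibrium

If both viruses are above threshold, Lemma 2 gives equilibria $(\bar x,\mathbf 0)$ and $(\mathbf 0,\bar y)$, and (4) holds for each virus. This yields [1, Theorem 6].

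**Proposition 1.** *Let Assumptions 2–3 hold, and let $\rho_1,\rho_2>1$. If $\bar y\ll\bar x$ or $\bar x\ll\bar y$, then (1) has no equilibrium in $\mathcal D$ with $x,y\gg\mathbf 0$.*

*Proof:* By symmetry, assume that $\bar y\le\theta\bar x$ with $0<\theta<1$. At such an equilibrium, let $a=\min_ix_i/\bar x_i$ and $d=\max_iy_i/\bar y_i$. At a node attaining $a$, identity (4) gives $a\ge(1-b_i)a+b_i(1-\theta d)$. Since $b_i>0$, we get $a\ge1-\theta d$. At a node attaining $d$, the identity for virus 2 likewise gives $d\le1-a/\theta$. Together these say that $1\le a+\theta d\le\theta$, a contradiction. $\square$

## VI. System (1) Can Have Periodic Orbits

Under Assumptions 1–3, [1, Theorem 1] draws two conclusions from the existence of a fixed point in $\operatorname{int}\mathcal D$: every periodic point is fixed, and every orbit converges to an interior fixed point. The second already fails for the orbit of the DFE. The argument in [1] combines monotonicity and subhomogeneity, but these hold for different orders. Subhomogeneity refers to the usual order, whereas monotonicity requires reversing the order on $y$.

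We show that the first conclusion fails too. We start from a two-node network with an unstable coexistence equilibrium, a phenomenon known in continuous time [12]. We couple copies of it in a ring and obtain a rotating wave by the rescaling argument of Crandall and Rabinowitz [13].

**Proposition 2.** *There is a network satisfying Assumptions 2–3 for which $\operatorname{int}\mathcal D$ contains both a fixed point and a nonconstant periodic orbit of (1).*

*Proof:* **Step 1 (A two-node block).** Take $h=1/25$, all healing rates $\delta_i^\ell=2$, and
$$
G^1=\begin{bmatrix}1\\2\end{bmatrix}\begin{bmatrix}6&1\end{bmatrix},\qquad
G^2=\begin{bmatrix}2\\1\end{bmatrix}\begin{bmatrix}1&6\end{bmatrix}.
$$
For $u=(x,y)$ and $\tilde u=(\tilde x,\tilde y)$ in $\mathbb R^4$, write $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$, and define
$$
\Phi(u,\tilde u)=(1-2h)u+h\big((I-X-Y)G^1\tilde x,\ (I-X-Y)G^2\tilde y\big).
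$$
Let $u_*=(x_*,y_*)$ with $x_*=(\frac14,\frac12)$ and $y_*=(\frac12,\frac14)$. Since $G^1x_*=8x_*$ and $G^2y_*=8y_*$, we have $\Phi(u_*,u_*)=u_*$. The derivatives of $\Phi$ there, with respect to $u$ and $\tilde u$, are
$$
A=I-2h\begin{bmatrix}I+4X_*&4X_*\\4Y_*&I+4Y_*\end{bmatrix},\qquad
E=\frac h4\begin{bmatrix}G^1&0\\0&G^2\end{bmatrix}.
$$
The eigenvalues of $A$ are $1-2h$ and $1-8h$, and
$$
(I-A)^{-1}E=\frac18\begin{bmatrix}(I-X_*)G^1&-X_*G^2\\-Y_*G^1&(I-Y_*)G^2\end{bmatrix}.
$$
By the rank-one factorizations of $G^1$ and $G^2$, this matrix has the same nonzero eigenvalues as $\frac1{16}\left[\begin{smallmatrix}11&-7\\-7&11\end{smallmatrix}\right]$, namely $\frac98$ and $\frac14$. Hence $\chi(\lambda,\mu)=\det(\lambda I-A-\mu E)$ satisfies
$$\chi(1,\mu)=\det(I-A)\,(1-\tfrac98\mu)(1-\tfrac14\mu).$$
In particular $\chi(1,1)\ne0$, and $\frac89$ is a simple root of $\chi(1,\cdot)$.

**Step 2 (Coupling weights).** Let $N\ge3$ be odd and $\zeta=e^{2\pi\mathrm i/N}$. For large $N$, the polynomial $\chi(\zeta,\cdot)$ has a simple root $\mu_0$ close to $\frac89$, hence in the interior of the convex hull of the $N$th roots of unity. Fix such an $N$. There are then weights $w_\tau>0$, $\tau\in\mathbb Z_N$, whose Fourier coefficients $\hat w_m=\sum_\tau w_\tau\zeta^{m\tau}$ satisfy $\hat w_0=1$ and $\hat w_1=\mu_0$.

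Each $\chi(\zeta^m,\cdot)$ has finitely many roots, because $\chi(\zeta^m,0)\ne0$. We may therefore perturb the conjugate pairs $\hat w_{\pm m}$ with $m\ne0,\pm1$, keeping the weights positive, so that
$$
\chi(\zeta^m,\hat w_m)\ne0\qquad\text{for all } m\in\mathbb Z_N\setminus\{\pm1\}. \tag{6}
$$
For complex $\mu$ near $\mu_0$, put $w_\tau(\mu)=w_\tau+\frac2N\operatorname{Re}\big((\mu-\mu_0)\zeta^{-\tau}\big)$. These weights are positive. Their Fourier coefficients of index $1$ and $-1$ are $\mu$ and its conjugate, and the others are unchanged.

**Step 3 (The ring).** Take $N$ blocks, and let block $j+\tau$ infect block $j$ with virus $\ell$ through the matrix $w_\tau(\mu)G^\ell$. The resulting matrices $B^1$ and $B^2$ are positive, and each row of $B^1+B^2$ sums to $21$. Since $h(2+21)<1$, Assumptions 2–3 hold. Placing $u_*$ on every block gives an interior fixed point.

For a sequence $u:\mathbb Z_N\to\mathbb R^4$, define
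$$
R(u,\mu)(j)=u(j+1)-\Phi\Big(u(j),\sum_\tau w_\tau(\mu)u(j+\tau)\Big).
$$
If $R(u,\mu)=0$, then placing $u(j+k)$ on block $j$ at time $k$ gives an $N$-periodic solution of (1). It remains to find a nonconstant such $u$ near the constant sequence $u_*$.

**Step 4 (The wave).** Let $L$ be the derivative of $R$ in $u$ at $(u_*,\mu_0)$. On the $m$th Fourier mode, $L$ acts as $\zeta^mI-A-\hat w_mE$. By (6), this matrix is invertible unless $m=\pm1$.

Let $S=\zeta I-A-\mu_0E$. Simplicity of the root $\mu_0$ means that $\det S=0$ and $\operatorname{tr}(\operatorname{adj}(S)E)\ne0$. Thus $S$ has rank three and $\operatorname{adj}(S)=\xi\psi^\top$, where
$$S\xi=0,\qquad \psi^\top S=0,\qquad \psi^\top E\xi\ne0 .$$
It follows that, on real sequences, $\ker L=\{\operatorname{Re}(\alpha\zeta^j\xi):\alpha\in\mathbb C\}$, and that $\{\operatorname{Re}(\alpha\zeta^jE\xi):\alpha\in\mathbb C\}$ is a complement of the range of $L$.

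Let $\varphi(j)=\operatorname{Re}(\zeta^j\xi)$, a nonconstant sequence, and let $Z$ be a complement of $\ker L$. Since $R(u_*,\mu)=0$ for every $\mu$, the map
$$H(\varepsilon,z,\mu)=\varepsilon^{-1}R\big(u_*+\varepsilon(\varphi+z),\mu\big),\qquad z\in Z,$$
is a polynomial in $(\varepsilon,z,\operatorname{Re}\mu,\operatorname{Im}\mu)$, and $H(0,0,\mu_0)=L\varphi=0$. Its derivative in $(z,\mu)$ at this point is
$$(z,\alpha)\mapsto Lz-\operatorname{Re}(\alpha\zeta^jE\xi),$$
which is bijective. The implicit function theorem gives zeros $(\varepsilon,z(\varepsilon),\mu(\varepsilon))$ of $H$ with $z(\varepsilon)\to0$ and $\mu(\varepsilon)\to\mu_0$ as $\varepsilon\to0$.

For small $\varepsilon\ne0$, the weights $w_\tau(\mu(\varepsilon))$ are positive, the sequence $u_*+\varepsilon(\varphi+z(\varepsilon))$ is nonconstant, and the corresponding orbit lies in $\operatorname{int}\mathcal D$. $\square$

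## VII. Numerical Example

Let $n=2$, let every entry of $B$ and $C$ equal $\frac18$, and take $\delta_i=\frac18$ and $\gamma_i=\frac14$. Then $\rho_1=\frac98$, $\rho_2=1$ and $\bar x=\frac12\mathbf 1$. On states $x=r\bar x$, $y=t\mathbf 1$ with scalar $r$ and $t$, system (1) reads
$$
r^+=\Big(1-\frac r8\Big)r+\frac r8(1-2t),\qquad t^+=t-\frac{t^2}4-\frac{rt}8 .
$$
The first equation is the average (4). If $r(0)>0$, then $(r,t)\to(1,0)$ by Theorem 1. If $r(0)=0$, the inequality of Lemma 1 holds with equality, and the orbit tends to the DFE even when $t(0)>0$, as noted in Remark 2.

## VIII. Conclusion

Under Assumptions 1–3, with exactly one virus above threshold, the global behavior of the model follows from two computations. The other virus obeys $t^+\le t-\kappa t^2$, and the virus above threshold, measured against its endemic level, evolves by averaging. Without the threshold hypothesis, orbits need not converge at all.

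Two questions are not settled here. One is whether Theorem 1 survives for larger sampling periods, where the first weight in (4) may be negative. The other is how few nodes suffice for a periodic orbit.

## References

Numbered results in [1], [5], [7] and [8] refer to the arXiv versions.

[1] S. Gracy, J. Liu, T. Başar, and C. A. Uribe, "A discrete-time networked competitive bivirus SIS model," arXiv:2310.13853, 2023; also in *European Control Conference*, 2024.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[3] P. E. Paré, D. Vrabac, H. Sandberg, and K. H. Johansson, "Analysis, online estimation, and validation of a competing virus model," in *American Control Conference*, 2020, pp. 2556–2561.

[4] M. W. Hirsch and H. Smith, "Monotone maps: a review," *Journal of Difference Equations and Applications*, vol. 11, pp. 379–398, 2005.

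[5] S. Cui, F. Liu, H. Jardón-Kojakhmetov, and M. Cao, "Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources," arXiv:2206.07425, 2022.

[6] B. Prasse and P. Van Mieghem, "The viral state dynamics of the discrete-time NIMFA epidemic model," arXiv:1903.08027, 2019.

[7] F. Liu, S. Cui, X. Li, and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," *IFAC-PapersOnLine*, vol. 53, no. 2, pp. 2576–2581, 2020; arXiv:2001.07451.

[8] A. Khanafer, T. Başar, and B. Gharesifard, "Stability of epidemic models over directed graphs: A positive systems approach," *Automatica*, vol. 74, pp. 126–134, 2016; arXiv:1407.6076.

[9] A. Fall, A. Iggidr, G. Sallet, and J.-J. Tewa, "Epidemiological models and Lyapunov functions," *Mathematical Modelling of Natural Phenomena*, vol. 2, no. 1, 2007.

[10] W. Mei, S. Mohagheghi, S. Zampieri, and F. Bullo, "On the dynamics of deterministic epidemic propagation over networks," arXiv:1701.03137, 2017.

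[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[12] M. Ye, B. D. O. Anderson, A. Janson, S. Gracy, and K. H. Johansson, "Competitive epidemic networks with multiple survival-of-the-fittest outcomes," arXiv:2111.06538, 2021.

[13] M. G. Crandall and P. H. Rabinowitz, "Bifurcation from simple eigenvalues," *Journal of Functional Analysis*, vol. 8, pp. 321–340, 1971.
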